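# The Sharp Global Regularity Exponent for a Family of Clamped Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## 1. – Introduction.

Brézis and Stampacchia [2] considered a plate whose deflection is subject to two pointwise bounds on its Laplacian. We state their problem for any power $\Lambda=\Delta^m$, $m\ge1$. Throughout the paper $\Omega$ is a bounded connected open set of $\mathbf R^n$, $n\ge2$, with $C^\infty$ boundary, and

$$\alpha,\beta\in C^\infty(\bar\Omega),\qquad \alpha<0<\beta\ \text{ in }\bar\Omega,\qquad f\in L^q(\Omega),\quad q>\max\Big(1,\frac n{2m-1}\Big).\tag{1.1}$$

Put $K=\{v\in H_0^{2m}(\Omega):\alpha\le\Lambda v\le\beta\}$, and let $u$ be the unique solution of

$$u\in K;\qquad \int_\Omega\Lambda u\,\Lambda(v-u)\,dx\ge\int_\Omega f(v-u)\,dx,\qquad\forall v\in K.\tag{1.2}$$

For $m=1$ it is proved in [2] that $\Delta u\in W^{1,\infty}_{\rm loc}(\Omega)$ and $u\in W^{3,p}_{\rm loc}(\Omega)$ for all finite $p$. If $H^2_0$ is replaced by $H^2\cap H^1_0$, these conclusions hold up to the boundary.

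Stampacchia asked whether $W^{r+1,p}$ is the limiting regularity for inequalities of order $2r$. Torelli [9] confirmed this in the interior for a family containing (1.2), where $r=2m$. His argument reaches the boundary when the Lagrange multipliers form a finite dimensional space of regular functions ([9], Remark 4.1). Under clamped conditions, however, the multiplier is only known to be an integrable solution of $\Lambda z=0$. Caffarelli, Friedman and Torelli [3] later studied the free boundary for $n=2$, $m=1$. We know of no earlier work deciding whether the interior regularity of (1.2) extends to the boundary.

We show that it does not, and we find the exact range of exponents that survives:

*under the hypotheses (1.1), $u\in W^{2m+1,p}(\Omega)$ for every $p<3/2$* (Theorem 4.1);

*for every $n\ge2$ and $m\ge1$ there are $C^\infty$ data $\alpha,\beta,f$ on a closed ball for which $u\notin W^{2m+1,3/2}(\Omega)$ and $\Lambda u\notin C(\bar\Omega)$* (Theorem 5.2).

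Thus the critical exponent depends neither on the dimension nor on the order. For the circular plate ($n=2$, $m=1$) the same singularity occurs with any constants $\alpha<0<\beta$ and a suitable load $f\in C_c^\infty(\Omega)$ (Theorem 5.1). In particular the solution of the Brézis–Stampacchia problem need not belong to $H^3(\Omega)$.

We start from the representation of $\Lambda u$ as a truncation, due to [2] and [9]. Tangential differences are a classical tool; see [4] for the related problem of best approximation in the mean by analytic and harmonic functions. Here they do not directly control the normal derivative, because the equation degenerates where a constraint is active. We use instead the interaction which they produce between the multiplier and the slack in the constraints (Lemma 3.1), together with the fact that the slack cannot concentrate at the boundary (Lemma 3.2). An iteration of Campanato type combines the two in Section 4. Section 5 contains the examples.

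## 2. – Preliminaries.

Put $d(x)=\operatorname{dist}(x,\partial\Omega)$, and let $\varepsilon\in(0,1/2)$ be arbitrary. In Sections 2–4 the positive constants $C,c$ may depend on $\Omega,m,\alpha,\beta,q,\varepsilon$ and on a bound for $\|f\|_{L^q}$. The exponent conjugate to $s$ is denoted by $s'$.

The norm $\|\Lambda v\|_{L^2}$ is equivalent to the usual norm of $H^{2m}_0(\Omega)$. Extension by zero and the Calderón–Zygmund inequality show that $K$ is bounded in $W_0^{2m,s}(\Omega)$ for every finite $s$. Solutions of $\Lambda z=0$ are analytic and satisfy

$$\sup_{B_{r/2}}|\nabla^jz|\le C_j\,r^{-n-j}\int_{B_r}|z|.\tag{2.1}$$

By solving a Dirichlet problem [1], choose $F\in W^{2m,q}(\Omega)\subset C^1(\bar\Omega)$ with $\Lambda F=f$. Then (1.2) says that $U=\Lambda u$ is the $L^2$ projection of $F$ on the closed convex set $\Lambda K$. Define

$$T(x,\xi)=\max\{\alpha(x),\min(\xi,\beta(x))\},\qquad H(x,\xi)=\int_0^\xi T(x,\zeta)\,d\zeta .$$

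We usually omit the variable $x$. The function $H$ is nonnegative and convex in $\xi$, with $c|\xi|-C\le H\le C|\xi|$ and $|\nabla_xH|\le C|\xi|$.

The next lemma is essentially the representation theorem of [2] and [9]; for the plane case compare also [3]. We give a proof because we need the final inequality.

**LEMMA 2.1.** *There exists $z$ with $\|z\|_{L^1(\Omega)}\le C$ and $\Lambda z=0$ such that, setting $w=F+z$,*

$$U=T(w),\qquad\int_\Omega Uz\le0.$$

PROOF. Let $Z=\{z\in L^2(\Omega):\Lambda z=0\}$, so that $Z^\perp=\Lambda H_0^{2m}(\Omega)$. Let $w_k=F+z_k$ minimize $\int_\Omega\big(H(w)+w^2/2k\big)$ on $F+Z$. Comparison with $F$ and the Euler equation give

$$\|w_k\|_{L^1}+k^{-1}\|w_k\|_{L^2}^2\le C,\qquad T(w_k)+w_k/k\in Z^\perp .$$

By (2.1), a subsequence of $z_k$ converges locally uniformly to a solution $z$ of $\Lambda z=0$ with $\|z\|_{L^1}\le C$. Along it, $T(w_k)\to T(w)$ and $w_k/k\to0$ in $L^2$. Hence $T(w)\in\Lambda K$. Moreover

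$$\int T(w_k)z_k=-\frac1k\int(F+z_k)z_k\le\frac1{4k}\int F^2.$$

Since $T(w_k)z_k\ge-T(w_k)F\ge-C$, Fatou's lemma gives $\int T(w)z\le0$.

Finally, for $V\in\Lambda K$ we have $(T(w_k)-w_k)(V-T(w_k))\ge0$ and $\int Vz_k=0$. Therefore

$$\int(T(w_k)-F)(V-T(w_k))\ge-\int T(w_k)z_k\ge-C/k.$$

In the limit, $T(w)$ is the projection of $F$ on $\Lambda K$. ∎

In particular $|\nabla^jz|\le C_jd^{-n-j}$, and $U$ is locally Lipschitz.

For a diffeomorphism $\Phi$, define $\Lambda_\Phi$ by $\Lambda_\Phi(v\circ\Phi)=(\Lambda v)\circ\Phi$, and let $\Lambda_\Phi^*$ be its formal adjoint. If $\Phi-\mathrm{id}$ is $O(r)$ with all its derivatives, so are the coefficients of $\Lambda_\Phi-\Lambda$ and of $\Lambda_\Phi^*-\Lambda$.

**LEMMA 2.2.** *For every $r>0$ we have $\displaystyle\int_{\{d<r\}}|z|\le Cr^{1-\varepsilon}$.*

PROOF. We may assume $r$ small. Let $\Phi$ be the flow at time $r$ of a smooth vector field equal to $\nabla d$ near $\partial\Omega$, so that $\Phi(\Omega)=\{d>r\}$. The function $z\circ\Phi$ is smooth in $\bar\Omega$ and is annihilated by $\Lambda_\Phi$. Its $L^1$ norm is at most $C$ and its supremum is at most $Cr^{-n}$. Taking $s'=n/\varepsilon$, we get

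$$\Big|\int U\,(z\circ\Phi)\Big|=\Big|\int(z\circ\Phi)(\Lambda-\Lambda_\Phi^*)u\Big|\le Cr\|z\circ\Phi\|_{L^s}\|u\|_{W^{2m,s'}}\le Cr^{1-\varepsilon}.$$

By convexity, Lemma 2.1 and the Lipschitz continuity of $F$,

$$\int_\Omega\big(H(x,w\circ\Phi)-H(x,w)\big)\ge\int_\Omega U\,(w\circ\Phi-w)\ge-Cr^{1-\varepsilon}.$$

A change of variables bounds the left side above by $Cr-\int_{\{d<r\}}H(x,w)$. Since $|z|\le C(1+H(x,w))$, the lemma follows. ∎

## 3. – Estimates near the boundary.

*a)* If $I\subset\mathbf R^{n-1}$ is a cube of side $R$, we write $kI$ for the concentric cube of side $kR$, and we put $\widehat I=I\times(0,R)$. Thus $\widehat{kI}=kI\times(0,kR)$.

Near $\partial\Omega$ we use coordinates $(y,t)$, where $t=d(x)$ and $y$ is a local coordinate of the nearest boundary point. Cover $\partial\Omega$ by finitely many open coordinate cubes $I_0$, of side $R_0\le1$, such that these coordinates are smooth and nondegenerate on the closure of $\widehat{9I_0}$. Fix one of them. Integrals in the chart are taken with respect to $dy\,dt$, which is comparable to $dx$.

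Introduce the nonnegative functions

$$A=U-\alpha,\qquad B=\beta-U,\qquad N=(\alpha-w)^+,\qquad P=(w-\beta)^+.$$

They satisfy $w=U+P-N$, $AN=BP=0$ and $A+B\ge c$. Put

$$e(y,y',t)=\big(U(y',t)-U(y,t)\big)^2+A(y',t)N(y,t)+B(y',t)P(y,t).$$

**LEMMA 3.1.** *For $h\in\mathbf R^{n-1}$ with $|h|_\infty\le3R_0$,*

$$\int_{\widehat{3I_0}}e(y,y+h,t)\,dy\,dt\le C|h|^{2-\varepsilon}.$$

PROOF. Since $w\in L^1$, we may assume $h$ small. Let $\chi$ be smooth, equal to $1$ on $\widehat{3I_0}$ and to $0$ in $\Omega\setminus\widehat{4I_0}$. The map $\Phi(y,t)=(y+\chi(y,t)h,t)$, extended by the identity, is a diffeomorphism of $\bar\Omega$ which preserves $d$. Write $v_h=v\circ\Phi$ and $D_hv=v_h-v$.

Let $j=0$ or $1$. By Lemma 2.2 and (2.1), on the strip $\{r<d<2r\}$ the function $\nabla^jz$ has $L^1$ norm at most $Cr^{1-j-\varepsilon/2}$ and supremum at most $Cr^{-n-j}$. For $s>1$ close enough to $1$, its $L^s$ norm there is therefore at most $Cr^{1-j-\varepsilon}$. Summing over dyadic strips, we find $\|z\|_{L^s}\le C$ and

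$$\|D_hz\|_{L^s}\le C\|z\|_{L^s(d<|h|)}+C|h|\,\|\nabla z\|_{L^s(d>|h|)}\le C|h|^{1-\varepsilon}.\tag{3.1}$$

By density, $\int z\,\Lambda v=\int z_h\,\Lambda_\Phi^*v=0$ for all $v\in W_0^{2m,s'}(\Omega)$. We take $v=D_hu$. Since $D_hU=(\Lambda_\Phi-\Lambda)u_h+\Lambda D_hu$, we obtain

$$\int_\Omega D_hU\,D_hz=\int_\Omega D_hz\,(\Lambda_\Phi-\Lambda)u_h+\int_\Omega z_h\,(\Lambda-\Lambda_\Phi^*)D_hu.\tag{3.2}$$

The first term on the right is $O(|h|^{2-\varepsilon})$ by (3.1).

The second is a sum of terms $\int b\,z_h\,\partial^\gamma D_hu$ with $|\gamma|\le2m$ and $\|b\|_{C^1}\le C|h|$. By the chain rule, replacing $\partial^\gamma D_hu$ with $D_h\partial^\gamma u$ causes an error $O(|h|^2)$. A change of variables gives

$$\int b\,z_h\,D_h\partial^\gamma u=\int\big((\tilde b-b)z-b\,D_hz\big)\,\partial^\gamma u,\qquad \tilde b=(b\circ\Phi^{-1})\det\nabla\Phi^{-1}.$$

Here $|\tilde b-b|\le C|h|^2$. Hence the whole of (3.2) is $O(|h|^{2-\varepsilon})$.

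Each of $|D_hU|$, $|D_hN|$, $|D_hP|$ is at most $|D_hz|+C|h|$, and so has $L^1$ norm $O(|h|^{1-\varepsilon})$. As $|D_hF|\le C|h|$, it follows that $\int D_hU\,D_hw\le C|h|^{2-\varepsilon}$. Finally, $AN=BP=0$ gives the identity

$$D_hU\,D_hw=(D_hU)^2+A_hN+AN_h+B_hP+BP_h+D_h\beta\,D_hP-D_h\alpha\,D_hN .$$

The last two terms have $L^1$ norm $O(|h|^{2-\varepsilon})$, and all the others on the right are nonnegative. ∎

*b)* We now show that the mass of $A$ or $B$ per unit boundary area is almost inherited by larger boxes, whatever the ratio of the sizes.

We use the classical estimates for the Poisson kernel $\Pi$ of the Laplacian in a smooth bounded domain (see [5] for the first and [6] for the second):

$$\Pi(x,\xi)\ge c\,\frac{d(x)}{|x-\xi|^n},\qquad|\nabla_\xi^j\Pi(x,\xi)|\le C_j|x-\xi|^{1-n-j}\quad(j\ge0).\tag{3.3}$$

Here $x\in\Omega$, $\xi\in\partial\Omega$, and the derivatives are tangential.

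**LEMMA 3.2.** *Let $I\subset J\subset I_0$ be cubes of sides $\rho\le r$. Then*

$$\Big(\rho^{1-n}\int_{\widehat I}A\Big)^{1+\varepsilon}\le C\,r^{1-n}\int_{\widehat{3J}}A,$$

*and the same holds for $B$.*

PROOF. Since $U=\Delta(\Delta^{m-1}u)$ and $\Delta^{m-1}u\in H^2_0(\Omega)$, the function $U$ is orthogonal to all harmonic functions smooth in $\bar\Omega$. Thus $\int_\Omega U(x)\Pi(x,\xi)\,dx=0$ for almost every $\xi$. Consequently, almost everywhere,

$$g(\xi):=\int_{\widehat{3J}}A\,\Pi(x,\xi)\,dx=-\int_\Omega\alpha\,\Pi(x,\xi)\,dx-\int_{\Omega\setminus\widehat{3J}}A\,\Pi(x,\xi)\,dx .$$

The first integral on the right is smooth in $\xi$: it is the outer normal derivative of the solution of $\Delta a=\alpha$, $a|_{\partial\Omega}=0$. In the second, $|x-\xi|\ge cr$ when $\xi\in J$. Since $A$ is bounded and $|x-\xi|^{1-n}$ is integrable in $x$, (3.3) yields

$$|\nabla^jg|\le C_jr^{-j}\quad\text{in }J,\qquad j\ge0.$$

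Rescale $J$ to the unit cube and apply the interpolation inequality [8]

$$\|g\|_{L^\infty}^{1+(n-1)/j}\le C_j\|g\|_{L^1}\|g\|_{C^j}^{(n-1)/j},$$

with $(n-1)/j\le\varepsilon$. As $\Pi(x,\cdot)$ has integral $1$, we get

$$\|g\|_{L^\infty(J)}^{1+\varepsilon}\le Cr^{1-n}\int_Jg\le Cr^{1-n}\int_{\widehat{3J}}A.$$

On the other hand, let $x=(y,t)\in\widehat I$. The points of $I$ within distance $t$ of $y$ form a set of measure at least $ct^{n-1}$, so (3.3) gives $\int_I\Pi(x,\xi)\,d\xi\ge c$. Hence

$$\int_{\widehat I}A\le C\int_Ig\le C\rho^{n-1}\|g\|_{L^\infty(J)}.$$

The proof for $B$ is the same. ∎

*c)* For a cube $I\subset I_0$ of side $R$ put

$$M(I)=R^{-2}\inf_{\zeta\in\mathbf R}\int_{\widehat{3I}}|z-\zeta|.$$

By translating and rescaling a fixed function, choose $\phi\in C_c^\infty(3I)$ with $\phi\ge0$, $\int\phi=1$ and $\phi\ge cR^{1-n}$ on $2I$. Write $\bar v(t)=\int\phi(y)v(y,t)\,dy$.

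We also fix a smooth function $\eta:\mathbf R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The symbol $t_+^0$ denotes the Heaviside function.

**LEMMA 3.3.** *For $0<t_0<R$ we have $|\bar z'(t_0)|\le CR^{1-n}M(I)$.*

PROOF. In our coordinates the transpose of $\Lambda$ with respect to $dy\,dt$ has the form $\Lambda'=\partial_t^{2m}+b(y,t)\partial_t^{2m-1}+\cdots$, where the omitted terms contain at most $2m-2$ derivatives in $t$. Set

$$\psi=\phi(y)\,\eta\Big(\frac{t-t_0}R\Big)\left(\frac{(t-t_0)_+^{2m-2}}{(2m-2)!}-b(y,t_0)\frac{(t-t_0)_+^{2m-1}}{(2m-1)!}\right).$$

This function has compact support in $\widehat{3I}$. In $\Lambda'\psi$ the two multiples of $\delta(t-t_0)$ cancel, so that

$$\Lambda'\psi=\phi(y)\,\delta'(t-t_0)+g,\qquad|g|\le CR^{-n-1}.$$

Pair this identity with $z-\zeta$, which is smooth near the support and is annihilated by $\Lambda$. We obtain $\bar z'(t_0)=\int g\,(z-\zeta)$ for every constant $\zeta$. ∎

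## 4. – The regularity theorem.

*a)* For a cube $I\subset I_0$ of side $R$ put

$$E(I)=R^{2-2n}\int_0^R\!\!\int_{3I}\!\int_{3I}e(y,y',t)\,dy\,dy'\,dt.$$

**LEMMA 4.1.** *Let $L\ge3$ be an integer, and divide $I$ into $L^{n-1}$ cubes $J$ of side $r=R/L$. Suppose that, for some $\nu>0$, at least one of them satisfies*

$$\int_{\widehat{3J}}A\ge\nu r^{n-1},\qquad\int_{\widehat{3J}}B\ge\nu r^{n-1}.$$

*Then, with $E=E(I)$,*

$$\sum_JM(J)\le C_0M(I)+C_LR^{n-1}\Big(1+\frac{E^{1/2}}{R^{3/2}}+\frac E{R^2}+\frac E{R\nu}\Big).\tag{4.1}$$

*The constants are independent of $I$ and $\nu$, and $C_0$ is also independent of $L$.*

PROOF. In this proof only constants with the subscript $L$ depend on $L$. The boxes $\widehat{3J}$ lie in $2I\times(0,3r)$ and overlap at most $3^{n-1}$ times. Put

$$\omega(t)=\iint\phi(y)\phi(y')\,e(y,y',t)\,dy\,dy'=2\int\phi\,(U-\bar U)^2dy+\bar A\bar N+\bar B\bar P.$$

Then $\int_0^{3r}\omega\le CE$. By hypothesis, the integrals of $\bar A$ and $\bar B$ over $(0,3r)$ are at least $c_L\nu$. Hence the infima of $\bar N$ and $\bar P$ over this interval are at most $C_LE/\nu$.

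We have $\bar\alpha-\bar w\le\bar N$ and $\bar w-\bar\beta\le\bar P$. By Lemma 3.3, the derivatives of $\bar z$, $\bar\alpha-\bar w$ and $\bar w-\bar\beta$ are bounded by $C(1+R^{1-n}M(I))$. Therefore, throughout $(0,3r)$,

$$\max\big\{\bar\alpha-\bar w,\ \bar w-\bar\beta,\ |\bar z-\bar z(r)|\big\}\le G:=C_L\frac E\nu+Cr\big(1+R^{1-n}M(I)\big).\tag{4.2}$$

We claim that on the same interval

$$\bar N+\bar P\le C(\omega^{1/2}+\omega+G).\tag{4.3}$$

Fix $t$ and suppose $\bar P\le\bar N$; the other case is symmetric. Since $\bar A+\bar B\ge c$, we have $\bar P\le C\omega$. Since $\bar A\bar N\le\omega$, either $\bar N\le\omega^{1/2}$ or $\bar A\le\omega^{1/2}$. In the latter case

$$\bar N=\bar A+\bar P+\bar\alpha-\bar w\le\omega^{1/2}+C\omega+G.$$

This proves (4.3).

Now $z=U+P-N-F$, and $F$ is Lipschitz. By (4.2) and (4.3),

$$\int\phi(y)\,|z(y,t)-\bar z(r)|\,dy\le C(\omega^{1/2}+\omega+G+R),\qquad0<t<3r.$$

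Integrating in $t$, we find

$$\sum_JM(J)\le Cr^{-2}R^{n-1}\big((rE)^{1/2}+E+rG+rR\big).$$

When the value of $G$ is inserted, the powers of $r$ in front of $M(I)$ cancel, and (4.1) follows. ∎

From now on fix $L\ge3$ with $C_0\le L^\varepsilon$; the constants may depend on it. Repeated subdivision of $I_0$ produces the cubes of *generation* $j$, of side $R_j=R_0L^{-j}$.

**LEMMA 4.2.** *Let $\mu>0$, and let $\mathcal F$ be a family of cubes of one generation $k$ such that*

$$\int_{\widehat I}A\ge\mu R_k^{n-1},\qquad\int_{\widehat I}B\ge\mu R_k^{n-1},\qquad\forall I\in\mathcal F.$$

*Then $\displaystyle\sum_{I\in\mathcal F}M(I)\le C\mu^{-1/2-3\varepsilon}$, with $C$ independent of $k$ and $\mu$.*

PROOF. We may assume $\mathcal F$ nonempty, so that $\mu\le CR_k$. For $j\le k$ let $M_j$ be the sum of $M(I)$ over the cubes of generation $j$ which contain a member of $\mathcal F$. Lemma 2.2 gives

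$$M_j\le CR_j^{-1-\varepsilon}.\tag{4.4}$$

This suffices if $R_k>\mu^{1/2}$. Otherwise let $i\le k$ be the first index with $R_i\le\mu^{1/2}$. Then $R_i\ge c\mu^{1/2}$, and so $M_i\le C\mu^{-1/2-\varepsilon}$.

By Lemma 3.2, every cube counted in $M_j$, $j<k$, satisfies the hypothesis of Lemma 4.1 with $\nu=c\mu^{1+\varepsilon}$. Summing over all cubes of generation $j$, we have $\sum R_j^{n-1}\le C$ and, by Lemma 3.1,

$$\sum_IR_j^{n-1}E(I)\le CR_j^{1-n}\int_{|h|_\infty\le3R_j}\int_{\widehat{3I_0}}e(y,y+h,t)\,dy\,dt\,dh\le CR_j^{2-\varepsilon}.$$

For $i\le j<k$ we have $c\mu\le R_j\le\mu^{1/2}$. Hence (4.1) and the Cauchy–Schwarz inequality give

$$M_{j+1}\le L^\varepsilon M_j+CR_j^{-\varepsilon}\big(R_j^{-1/2}+R_j\,\mu^{-1-\varepsilon}\big)\le L^\varepsilon M_j+C\mu^{-1/2-2\varepsilon}.$$

By iteration $M_k\le CL^{\varepsilon k}\mu^{-1/2-2\varepsilon}$. Since $L^k\le C/\mu$, the lemma is proved. ∎

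*b)* We can now prove the main result.

**THEOREM 4.1.** *Let $\Omega$ be a bounded $C^\infty$ domain, let $\Lambda=\Delta^m$, and assume (1.1). Then the solution of (1.2) satisfies*

$$\Lambda u\in W^{1,p}(\Omega),\qquad u\in W^{2m+1,p}(\Omega),\qquad\forall p\in[1,3/2).$$

*The corresponding norms remain bounded when $f$ ranges over a bounded set of $L^q(\Omega)$.*

PROOF. Almost everywhere, $\nabla U$ equals $\nabla w$ on $\{\alpha<w<\beta\}$ and equals $\nabla\alpha$ or $\nabla\beta$ elsewhere. For large $\lambda$ we estimate the measure of

$$S=\{(y,t)\in\widehat{I_0}:\ \alpha<w<\beta,\ |\nabla w|>\lambda\},$$

the gradient being taken in the variables $(y,t)$.

For a cube $I$ of any generation, of side $R$, put $W(I)=I\times[R/L,R)$. These sets partition $\widehat{I_0}$ up to a null set. We claim that, for all $\kappa>0$ and all $\lambda$ larger than a fixed constant,

$$\big|S\cap W(I)\cap\{\min(A,B)\le\kappa\}\big|\le CR^{n-1-\varepsilon}\,\frac\kappa\lambda.\tag{4.5}$$

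At each point of $S$ some partial derivative satisfies $|\partial_iw|>\lambda/n$. Fix $i$ and a segment in $W(I)$ parallel to the $i$-th axis. Divide the segment into at most $CR^{-\varepsilon}$ pieces of length at most $R^{1+\varepsilon}$.

Fix an integer $l\ge(n+1)/\varepsilon$. On each piece, $\partial_iz$ differs from its Taylor polynomial $Q$ of degree $l-1$ by at most

$$CR^{-n-1-l}R^{(1+\varepsilon)l}\le C.$$

Thus $\partial_iw$, $\partial_i(w-\alpha)$ and $\partial_i(w-\beta)$ all differ from $Q$ by at most $C$. For large $\lambda$, the points where $|\partial_iw|>\lambda/n$ lie in $\{|Q|>\lambda/2n\}$, which consists of at most $2l$ intervals. On each interval $w-\alpha$ and $w-\beta$ are monotone, with slopes at least $\lambda/4n$ in absolute value. Each of them therefore lies in $[-\kappa,\kappa]$ on a set of length at most $8n\kappa/\lambda$. Fubini's theorem gives (4.5).

Put $\ell(I)=R^{1-n}|S\cap W(I)|\le1$. The cubes with $R<\lambda^{-2}$ contribute at most $C\lambda^{-2}$ to $|S|$. There remain $O(\log\lambda)$ generations. In each of them, the cubes with $\ell(I)\le\lambda^{-2}$ contribute at most $C\lambda^{-2}$. The other cubes fall into $O(\log\lambda)$ families $\mathcal F$, defined by $\ell<\ell(I)\le2\ell$ with $\ell\ge\lambda^{-2}$.

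Fix such a family and take $\kappa=c\lambda^{1-2\varepsilon}\ell$. If $c$ is small, the right side of (4.5) is at most $\ell R^{n-1}/2$. For $I\in\mathcal F$, both $A$ and $B$ then exceed $\kappa$ on a subset of $\widehat I$ of measure at least $\ell R^{n-1}/2$. So Lemma 4.2 applies with

$$\mu=\kappa\ell/2=\tfrac c2\,\lambda^{1-2\varepsilon}\ell^2\ge\tfrac c2\,\lambda^{-4}.$$

Each $W(I)$, $I\in\mathcal F$, contains a point where $|\nabla z|>\lambda/2$. Applying (2.1) to $z$ minus a constant, we get $M(I)\ge c\lambda R^{n-1}$. Consequently

$$\sum_{I\in\mathcal F}|S\cap W(I)|\le C\,\frac\ell\lambda\sum_{I\in\mathcal F}M(I)\le C\,\frac\ell\lambda\,\mu^{-1/2-3\varepsilon}\le C\lambda^{-3/2+13\varepsilon}.$$

Altogether,

$$|S|\le C\lambda^{-3/2+13\varepsilon}(\log\lambda)^2.$$

Since $\varepsilon$ is arbitrary, $\nabla U\in L^p(\widehat{I_0})$ for every $p<3/2$. The finite covering and the interior Lipschitz bound give $U\in W^{1,p}(\Omega)$. Finally, for $1<p<\infty$ the solution of the homogeneous Dirichlet problem for $\Delta^m$ with right side in $W^{1,p}(\Omega)$ belongs to $W^{2m+1,p}(\Omega)$, with the corresponding estimate [1], [7]. ∎

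**REMARK 4.1.** The special form of $\Lambda$ is essential in Lemma 3.2, where a positive Poisson kernel is used. We make no assertion for the general strongly elliptic operators admitted in [9]. We also leave open whether $\nabla U$ always belongs to weak $L^{3/2}$.

## 5. – Examples.

In this section $\Omega$ is the unit ball. If $z\in L^1(\Omega)$ and $\Lambda z=0$, the dilates $z(\theta x)$ converge to $z$ in $L^1$ as $\theta\uparrow1$. Hence

$$\int_\Omega z\,\Lambda v=0\qquad\text{whenever }v\in H_0^{2m}(\Omega),\ \Lambda v\in L^\infty(\Omega).\tag{5.1}$$

**LEMMA 5.1.** *Let $u\in K$ and $\Lambda u=T(F+z)$, where $F\in C^\infty(\bar\Omega)$, $z\in L^1(\Omega)$ and $\Lambda z=0$. Then $u$ solves (1.2) with $f=\Lambda F$.*

PROOF. For $v\in K$ we have $(\Lambda u-F-z)\,\Lambda(v-u)\ge0$ almost everywhere. Integrate and use (5.1). ∎

*a)* For the circular plate the example is explicit.

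**THEOREM 5.1.** *Let $n=2$, $m=1$, and let $\alpha<0<\beta$ be any constants. There is $f\in C_c^\infty(\Omega)$ such that the solution of (1.2) satisfies $\Delta u\notin C(\bar\Omega)$ and $u\notin W^{3,3/2}(\Omega)$.*

PROOF. Identify $\mathbf R^2$ with $\mathbf C$ and put

$$\mathcal P(x)=\operatorname{Re}\frac2{1-x}-1=1+2\sum_{j\ge1}\operatorname{Re}x^j.$$

This function is positive, harmonic and integrable in $\Omega$. For harmonic polynomials $h$,

$$\int_\Omega\mathcal P\,h=\pi\int_0^1h(t)\,dt,\tag{5.2}$$

as one checks on $\operatorname{Re}x^j$ and $\operatorname{Im}x^j$.

Let $1/2<\rho<1$ and $\sigma=(1-\rho)/\rho$. Let $D$ be the disc of centre $1-\rho$ and radius $\rho$, which touches $\partial\Omega$ at the point $1$. We have

$$\mathcal P(1-\rho+\rho x)=\sigma+\mathcal P(x)/\rho.$$

Thus $D=\{\mathcal P>\sigma\}$, and (5.2) gives $\int_D(\mathcal P-\sigma)h=\pi\int_{1-\rho}^1h(t)\,dt$. On subtracting, the part of the segment which reaches the boundary cancels:

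$$\int_\Omega\min(\mathcal P,\sigma)\,h=\pi\int_0^{1-\rho}h(t)\,dt.\tag{5.3}$$

Choose $\rho$ so close to $1$ that $|\alpha|\rho(2\rho-1)^{-2}<\beta-\alpha$. There is then a smooth radial probability density $\varphi$, compactly supported in $\{|x|<2\rho-1\}$, with $\pi|\alpha|\rho\max\varphi<\beta-\alpha$. Put

$$\psi(x)=\frac{\pi|\alpha|}\sigma\int_0^{1-\rho}\varphi(x-t)\,dt,\qquad U=\frac\alpha\sigma\min(\mathcal P,\sigma)+\psi.$$

Then $\psi\in C_c^\infty(D)$ and $0\le\psi<\beta-\alpha$, so that $\alpha\le U\le\beta$. By (5.3) and the mean value property, $U$ is orthogonal to the harmonic polynomials, hence to all harmonic functions in $L^2(\Omega)$. Therefore $U=\Delta u$ for some $u\in K$.

Take $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ on $\operatorname{supp}\psi$. Set

$$z=\frac\alpha\sigma\,\mathcal P,\qquad F=\chi(\alpha-z)+\psi\in C_c^\infty(\Omega).$$

Outside $D$, and on $\operatorname{supp}\psi$, we have $F+z=U$. In the rest of $D$ we have $F+z\le\alpha=U$. Thus $U=T(F+z)$, and by Lemma 5.1 $u$ solves (1.2) with $f=\Delta F$.

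The function $U$ tends to $0$ on $\partial\Omega\setminus\{1\}$ and equals $\alpha$ on $\partial D\setminus\{1\}$. It therefore has no limit at $1$. Between the two circles $|\nabla U|=2|\alpha|\sigma^{-1}|1-x|^{-2}$. Near $1$, the width of this region at height $x_2$ is comparable to $x_2^2$. Hence

$$\int_\Omega|\nabla U|^{3/2}\ge c\int_0^{c}x_2^{-3}\,x_2^2\,dx_2=\infty.\qquad∎$$

*b)* For arbitrary dimension and order we produce the same cusp along a set of codimension two.

**THEOREM 5.2.** *Let $n\ge2$ and $m\ge1$. There are $\alpha,\beta,f\in C^\infty(\bar\Omega)$, with $\alpha<0<\beta$ in $\bar\Omega$, such that the solution of (1.2) satisfies $\Lambda u\notin C(\bar\Omega)$ and $u\notin W^{2m+1,3/2}(\Omega)$.*

PROOF. *First step: the singular function.* Fix $x_0\in\partial\Omega$. An inversion centred at $x_0$, followed by a rigid motion, gives new coordinates $(y,t)$ on $\mathbf R^n\setminus\{x_0\}$ in which $\Omega=\{t>0\}$. Choose $g\in C_c^\infty(\{|y|<1\})$ with $0\le g\le1/4$ and $g=1/4$ near $0$. With $k=|x-x_0|^{2-n}$ and the cutoff $\eta$ of Section 3, define in $\Omega$

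$$z=-k\,\frac t{y_1^2+t^2},\qquad F_0=k\,g(y)\,\eta(t),\qquad V=(F_0+z)^+.$$

By Kelvin's transformation $z$ is harmonic. Being negative in a ball, it is integrable. Also $F_0\in C^\infty(\bar\Omega)$, and $V$ is bounded.

Solving the quadratic inequality $g\,(y_1^2+t^2)>t$, whose larger root is at least $2$, we find

$$\{V>0\}=\{0<t<\gamma(y)\},\qquad\gamma=y_1^2\,\theta,\qquad\theta=\frac{2g}{1+\sqrt{1-4g^2y_1^2}}.$$

The function $\theta$ is smooth, and $0\le\gamma\le1/2$.

Near the point $(y,t)=0$ we have $\gamma\ge y_1^2/4$, and $|\partial_tV|\ge cy_1^{-2}$ where $V>0$. Hence $\nabla V\notin L^{3/2}(\Omega)$. Moreover $V$ has no limit at that point: it vanishes for $y_1=0$, and it tends to $kg$ as $t\to0$ when $y_1\ne0$.

*Second step: there is $a_0\in C^\infty(\bar\Omega)$ with $V-a_0\in\Lambda H_0^{2m}(\Omega)$.* Extend $V$ by zero. The substitution $t=\tau\gamma(y)$ represents it as a superposition of simple layers:

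$$V=\int_0^1b(y,\tau)\,\delta(t-\tau\gamma(y))\,d\tau,\qquad b=\gamma\;k(y,\tau\gamma)\Big(g-\frac{\tau\theta}{1+\tau^2y_1^2\theta^2}\Big).$$

The density $b$ is smooth and has compact support in $y$.

Put $\rho=t-\tau\gamma(y)$. In the variables $(y,\rho)$, the coefficient of $\partial_\rho^{2m}$ in $\Lambda$ is $|\nabla_x\rho|^{2m}>0$. For $j\ge2m-1$ and smooth $c_j(y,\tau)$ we therefore have

$$\Lambda(c_j\rho_+^j)=|\nabla_x\rho|^{2m}\big|_{\rho=0}\;c_j\,\partial_\rho^{2m}\rho_+^j+(\text{a smooth function})\cdot\rho_+^{j-2m+1}.$$

Given an integer $l\ge0$, we can thus determine smooth functions $c_{2m-1},\dots,c_{2m+l}$ successively, vanishing for $y\notin\operatorname{supp}g$, so that

$$Q_\tau=\eta(t)\sum_{j=2m-1}^{2m+l}c_j\,\rho_+^j$$

satisfies $\Lambda Q_\tau-b\,\delta(\rho)\in C^l$, uniformly in $\tau\in[0,1]$. The function $Q=\int_0^1Q_\tau\,d\tau$ is supported in $\bar\Omega\setminus\{x_0\}$, and $\Lambda Q-V\in C_c^l(\mathbf R^n)$.

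Let $\Gamma$ be a locally integrable fundamental solution of $\Lambda$. Then $\Gamma*V\in H^{2m}_{\rm loc}(\mathbf R^n)$, and

$$\Gamma*V-Q=\Gamma*(V-\Lambda Q)\in C^l(\mathbf R^n).$$

Since $l$ is arbitrary, $\Gamma*V$ is smooth up to $\partial\Omega$ from outside. Let $v_0\in C^\infty(\mathbf R^n)$ agree with it outside $\bar\Omega$. Then $\Gamma*V-v_0\in H_0^{2m}(\Omega)$, and we may take $a_0=\Lambda v_0$.

*Third step: $a_0$ can be replaced by a positive function.* Put $X=\Lambda\big(C^\infty(\bar\Omega)\cap H_0^{2m}(\Omega)\big)$. Suppose that $a_0+X$ contains no function strictly positive on $\bar\Omega$. By the Hahn–Banach theorem in $C(\bar\Omega)$, there is a finite measure $\nu\ge0$, $\nu\neq0$, which annihilates $X$ and satisfies $\int a_0\,d\nu\le0$.

In $\Omega$ we have $\Lambda\nu=0$, so $\nu=h\,dx$ there, with $h\ge0$ analytic and integrable. By (5.1), $h\,dx$ annihilates $X$. So, therefore, does the part of $\nu$ carried by $\partial\Omega$. But $X$ contains $\Lambda\big((1-|x|^2)^{2m}\big)$, which equals $4^m(2m)!$ on $\partial\Omega$. Hence that part is zero.

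Using (5.1) again, we get $\int Vh=\int a_0h\le0$. Thus $h$ vanishes on the nonempty open set $\{V>0\}$, and by analyticity $\nu=0$. This is a contradiction.

*Conclusion.* We have obtained $a\in C^\infty(\bar\Omega)$, positive on $\bar\Omega$, and $u\in H_0^{2m}(\Omega)$ with $\Lambda u=V-a$. Choose a constant $\sigma$ with $2\sigma>\max(\sup a,\sup V)$, and put

$$\alpha=-a,\qquad\beta=\alpha+2\sigma,\qquad F=\alpha+F_0.$$

Then $\alpha<0<\beta$ and $\Lambda u=\alpha+V=T(F+z)$. By Lemma 5.1, $u$ solves (1.2) with $f=\Lambda F$. By the first step it has the asserted singularity. ∎

**REMARK 5.1.** The bounds $\alpha,\beta$ in Theorem 5.2 are smooth, but we do not claim that they can be taken constant. They can be made constant if smooth nonhomogeneous clamped data are allowed, as in Example 4.6 of [9]. Indeed, take $v_1\in C^\infty(\bar\Omega)$ with $\Lambda v_1=a-\sigma$, so that $|\Lambda v_1|<\sigma$. Then $u+v_1$ solves the inequality on $\{v\in v_1+H_0^{2m}(\Omega):|\Lambda v|\le\sigma\}$ with the smooth load $f+\Lambda^2v_1$.
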